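# Ties Are Cheap: Instance-Optimal PAC Combinatorial Pure Exploration at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC combinatorial pure exploration on a fixed instance as the error parameter ε becomes small. The cost is then driven by the solutions that tie for the optimum. With n arms and solutions of size at most d, known guarantees charge up to nd²/ε² samples for these ties, as uniform sampling does. We give an algorithm that certifies a tie without estimating the tied solutions. For shortest paths in acyclic graphs, matchings in general graphs and matroid intersection, it can be run in polynomial time, and its leading term matches a lower bound on every instance up to a factor polylog(n). This term is always Õ(nd/ε²), and it can be smaller than the Gaussian-width bound by a factor of nearly d. For arbitrary decision classes the algorithm is within Õ(√n) of the lower bound, and we prove that this factor is necessary.

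## 1 Introduction

In combinatorial pure exploration (CPE), a learner pulls individual arms with unknown mean rewards in order to choose a good set of arms from a decision class. Typical examples are choosing a route by probing links, and choosing a matching by evaluating pairs. In the PAC version, the chosen set must be ε-optimal with probability 1−δ.

A main reason to use the PAC version is that the optimum need not be unique. If links or pairs come in a few types, exponentially many solutions can tie. Ben-David and Sabato (2022) proposed CSALE, a fast PAC algorithm that accepts arms early and eliminates the arms that conflict with them. It can accept only arms that belong to every optimal solution. In their experiments, its saving over uniform sampling grows as ε decreases and then saturates. This raises a basic question: *where is the saturation point of the best possible algorithm?*

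The change-of-measure argument gives a lower bound of order ρ log(1/δ)/ε², where ρ ≤ 2nd is the cost of comparing two optimal solutions. Known upper bounds compare all the optimal solutions simultaneously, and this can cost a further factor of d.

We show that for paths, matchings and matroid intersection, the lower bound is the answer up to logarithmic factors. Our algorithm, TIECHECK, finds the optimal solutions with a number of samples that does not depend on ε. It then tests whether they really tie, by examining randomly chosen short linear relations among the means at random precisions. The main difficulty is to construct suitable relations for non-bipartite matchings.

Structure is essential. For an arbitrary class, ties can be certified with an overhead of O(√n). We construct a class on which every algorithm pays this overhead, up to logarithms.

## 2 Related Work

Chen et al. (2014) introduced CPE. The guarantee of their algorithm CLUCB-PAC charges d²/ε² for each arm on which optimal solutions disagree. Chen, Gupta, Li, Qiao and Wang (2017) gave an instance-wise lower bound for unique optima, and matched it up to log|𝓜| and logarithms of the gap. Cao and Krishnamurthy (2019) refined the union bound, and Katz-Samuels et al. (2020) replaced it by a Gaussian width. Maiti, Xu and Jamieson (2026) showed that the width governs fixed designs in the PAC setting. They also beat it on a union of Euclidean balls, using norm estimation from arbitrary linear measurements. Such measurements are unavailable in CPE.

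Degenne and Koolen (2019) treat multiple correct answers in the limit δ→0, where the union bound disappears. Here δ is fixed. For top-k selection, the bounds of Zhou, Chen and Li (2014) and of Chen, Chen, Zhang and Zhou (2017) are of order at least nk²/ε² when all means are equal.

The closest earlier idea is a randomized test of Chen, Gupta, Li, Qiao and Wang (2017). It checks whether the mean vector equals a *given* vector, and so yields an algorithm tailored to one instance. We must instead test membership in a subspace, at an unknown point that is too expensive to estimate.

We use precision sampling (Andoni, Krauthgamer and Onak 2011), tree embeddings (Fakcharoenphol, Rao and Talwar 2004), heavy paths (Sleator and Tarjan 1983), and the classical quadratic test for a Gaussian mean (Ingster and Suslina 2003). The descriptions of faces are those used in work on the isolation lemma (Gurjar and Thierauf 2017; Svensson and Tarnawski 2017).

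## 3 Setting and Notation

There are n ≥ 2 arms with independent 1-sub-Gaussian rewards and mean vector μ∈ℝⁿ. Lower bounds use unit-variance Gaussian rewards. We identify sets with indicator vectors, so the decision class is 𝓜⊆{0,1}ⁿ. Its largest set has size d ≥ 1. Write μ(z)=Σₐμₐzₐ. Let μ* be the optimal reward and 𝓜* the family of optimal sets. Throughout, ε∈(0,1) and δ∈(0,0.1].

A *face* is the vertex set of a face of conv(𝓜). In particular, 𝓜* is a face. For a face F, let L(F)=span{x−x′ : x,x′∈F}. The members of F tie exactly when μ∈L(F)^⊥.

A *design* is a vector τ∈ℝⁿ₊, and its size is |τ|=Σₐτₐ. Let V_τ(z)=Σₐzₐ²/τₐ, with 0/0=0. Define

$$\rho(F)=\min\{|\tau| : V_\tau(x-x')\le 1\text{ for all }x,x'\in F\}.$$

This quantity is monotone in F. It satisfies ρ(F) ≤ min{2nd,n²}, and ρ(F) ≥ 1 if |F|>1.

We use two elementary facts. By Cauchy–Schwarz,

$$V_{\tau+\sigma}(y+z)\le V_\tau(y)+V_\sigma(z).\tag{1}$$

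For a vector b and w>0, the design σ(b,w) with entries w‖b‖₁|bₐ| satisfies

$$|\sigma(b,w)|=w\|b\|_1^2,\qquad V_{\sigma(b,w)}(b)\le 1/w.\tag{2}$$

A face F is *K-testable* if for every ε there is a randomized *trial*, using at most 2n+K/ε² pulls, that:

- accepts with probability at least 3/4 if μ is within ε/√K of L(F)^⊥ in the ℓ∞ norm;
- rejects with probability at least 3/4 if μ(x)−μ(x′)>ε for some x,x′∈F.

## 4 The TIECHECK Algorithm

TIECHECK samples uniformly at increasing accuracy, and in each round computes a face that contains the optimal sets. It tests this face for a tie only if the test is about as cheap as the round itself. This prevents it from spending too much on the large faces of early rounds.

The algorithm uses a monotone function K such that each face F with |F|>1 is K(F)-testable, and K(F)=0 if |F|=1. Theorem 5.3 supplies this function.

**Algorithm 1 (TIECHECK).** Let T=⌈log₂(2d/ε)⌉. For t=1,…,T:

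1. Set αₜ=d2⁻ᵗ and δₜ=δ/(8 min{t,T+1−t}²).
2. Pull every arm ⌈2·4ᵗ ln(2n/δₜ)⌉ times. Let μ̂ be the empirical means of these pulls.
3. If t=T, return a set that maximizes μ̂.
4. Let Fₜ be the smallest face containing all sets whose empirical reward is within 2αₜ of the maximum. If |Fₜ|=1, return its member.
5. If K(Fₜ) ≤ n4ᵗε², run ⌈8 ln(1/δₜ)⌉ independent trials for Fₜ. If more than half accept, return any member of Fₜ.

**Computation.** For paths, matchings and matroid intersection, a variant of step 4 and the construction of the trials take polynomial time (Appendix B). The variant changes only the lower-order term of Theorem 5.2, from nd²/Δ² to nd⁴/Δ².

## 5 Analysis

Let η be the event that two conditions hold in every executed round. First, |μ̂(x)−μ(x)| ≤ αₜ for all x∈𝓜. Second, the decision in step 5 is correct whenever one of the two cases in the definition of a trial applies. Appendix A shows that P(η) ≥ 1−δ, and proves the following.

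**Theorem 5.1.** *With probability at least 1−δ, TIECHECK returns an ε-optimal set.*

**Theorem 5.2.** *TIECHECK always makes O(nd² log(n/δ)/ε²) pulls. Let F be a face and Δ∈(0,d]. Suppose that every set outside F has reward at most μ\*−Δ, and that μ is within ε/√K(F) of L(F)^⊥ in the ℓ∞ norm. Then with probability at least 1−δ, the number of pulls is*

$$O\left(\frac{K(F)}{\varepsilon^2}\log\frac n\delta+\frac{nd^2}{\Delta^2}\log\frac{n\log(2d/\Delta)}{\delta}\right).$$

*Every instance satisfies the assumptions with F=𝓜\* and a value of Δ that does not depend on ε.*

**Theorem 5.3.** *One can take K(F)=κρ(F), where:*

- *(a) κ=O(log⁴n) for s–t paths in a directed acyclic graph, and for the common independent sets or common bases of two matroids;*
- *(b) κ=O(log¹³n) for the matchings or perfect matchings of any graph;*
- *(c) κ=400√(dim L(F)) for any decision class.*

The next two theorems show that these bounds are tight up to logarithms.

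**Theorem 5.4.** *Fix any class and any μ. If an (ε,δ)-PAC algorithm stops within N pulls on μ with probability at least 1/2, then N=Ω(ρ(𝓜\*) log(1/δ)/ε²).*

**Theorem 5.5.** *There is a constant c>0 and, for every large n, a class on n arms with the following property. For every algorithm that is (ε,0.1)-PAC for all ε, there is a fixed μ with 𝓜\*=𝓜 such that, along a sequence ε→0, the algorithm makes more than cn^{5/2}/(ε² log³n) pulls on μ with probability at least 1/2.*

Thus, for the classes in (a) and (b), on every instance and for all sufficiently small ε, the leading term of the optimal sample complexity is

$$\tilde\Theta\big(\rho(\mathcal M^*)\log(1/\delta)/\varepsilon^2\big),$$

where only powers of log n are hidden. If the optimum is unique, this term vanishes. Since ρ ≤ n², Theorem 5.5 shows that the square root in (c) cannot be removed, whatever lower-order term is allowed.

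The ties need not be exact, and the tolerance in Theorem 5.2 is in general nearly the largest possible. When selecting d out of 2d arms with nearly equal means, it is ε/(d·polylog d), and the cost is Õ(d²/ε²). The lower bound of Zhou, Chen and Li (2014) forces Ω(d³/ε²) pulls using means that differ by only O(ε/d).

**Example 5.6.** Connect s to t by d consecutive bundles of k ≥ 2 parallel edges, so n=dk. The edges of each bundle share an unknown mean. All paths tie, so we may take Δ=d, and TIECHECK uses Õ(nd/ε²) pulls.

No arm belongs to all optimal paths, so CSALE uses Θ̃(nd²/ε²) pulls. The Gaussian-width bound is no better. Suppose a design of size one gives mass λᵢ to bundle i. Some edge of this bundle has variance at least k/λᵢ, so the squared width is Ω((Σᵢ√(k/λᵢ))²)=Ω(nd²). ∎

We now turn to the proofs, starting with two lemmas. A *group* g for a face F consists of a design τᵍ and a finite list Z_g⊆L(F). We write V_g for V_{τᵍ}, and require it to be finite on Z_g. A *plan* is a collection of groups. Its *budget* is Σ_g|τᵍ|. It has *load at most b* if, for some fixed x°∈F, every x∈F has a representation

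$$x-x^\circ=\sum_g\lambda_gz_g,\qquad z_g\in Z_g,\qquad \sum_g\lambda_g^2V_g(z_g)\le b.$$

**Lemma 5.7.** *If F has a plan with budget B, load at most b, and at most R vectors in all its lists, where R ≥ 2, then F is O(bB log²R)-testable.*

*Proof.* Discard zero vectors and empty groups, and let G ≤ R be the number of groups. Multiply all designs by 4b, so that the budget is B′=4bB and the load is at most 1/4. Put

$$s_g=\max_{z\in Z_g}\mu(z)^2/V_g(z),\qquad s=\sum_g s_g.$$

By Cauchy–Schwarz, |μ(x−x°)| ≤ √s/2 for all x∈F. Hence s>ε² whenever the trial must reject.

Let Λ=2 ln(40R) and K=720ΛB′ ln(1+G). If μ is within γ of L(F)^⊥, then Cauchy–Schwarz gives s_g ≤ γ²|τᵍ|. Hence s ≤ ε²/720 whenever the trial must accept.

The trial draws independent uniform variables u_g∈[0,1] and sets θ_g=(u_g+1/G)ε²/36. The quantity ΛΣ_g|τᵍ|/θ_g has mean K/(20ε²). If it exceeds K/ε², the trial rejects without sampling. This has probability at most 0.05. Otherwise, the trial pulls each arm a exactly ⌈ΛΣ_gτᵍₐ/θ_g⌉ times. It rejects if and only if the resulting empirical means satisfy

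$$|\hat\mu(z)|>2\sqrt{\theta_gV_g(z)}\quad\text{for some }g\text{ and }z\in Z_g.$$

The error of μ̂(z) has variance proxy at most θ_gV_g(z)/Λ. So with probability at least 0.95, every such error is at most √(θ_gV_g(z)). In that case the trial rejects if some s_g>9θ_g, and accepts if all s_g ≤ θ_g.

The events {s_g>9θ_g} are independent, with probabilities min{1,(4s_g/ε²−1/G)₊}. If s>ε², either one of these is 1 or they sum to at least 3. So none of the events occurs with probability at most e⁻³<0.05. If s ≤ ε²/720, then some s_g exceeds θ_g with probability at most 36s/ε² ≤ 0.05. In both cases the trial errs with probability at most 0.15. ∎

A *network* for F is a directed multigraph in which each arc f has a label b_f∈ℝⁿ and a conductance w_f>0. Walks may use an arc backwards, which negates its label. We require that the labels of every closed walk sum to a vector in L(F). A *circulation* is a signed flow φ that is conserved at every node. Its *label* is Σφ_f b_f and its *energy* is Σφ_f²/w_f.

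**Lemma 5.8.** *Given a network on at most ν nodes, ν ≥ 2, there are groups with lists {z_f}, one per arc, with total budget O(log²ν)Σ_f w_f‖b_f‖₁². They represent the label of every circulation with load at most its energy.*

*Proof.* Treat each connected component separately. Give arc f length ‖b_f‖₁, and consider the undirected shortest-path pseudometric. By Fakcharoenphol, Rao and Talwar (2004), there is a random tree on the same nodes, with edges of their metric lengths, that stretches each distance by O(log ν) in expectation.

Realize each tree edge by a shortest path in the network. Let π(u) be the sum of labels along the realized tree path from a root to u. For an arc f from u to v, put

$$z_f=b_f-\mathbb E[\pi(v)-\pi(u)].$$

This is an average of labels of closed walks, so z_f∈L(F). The stretch bound gives ‖z_f‖₁=O(log ν)‖b_f‖₁. For a circulation the terms in π cancel, so Σφ_f b_f=Σφ_f z_f. Give z_f the design σ(z_f,w_f) and apply (2). ∎

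*Proof of Theorem 5.3(a).* We first show that L(F) is the space of circulations of a multigraph whose arcs are the arms used by F.

For paths, conv(𝓜) is the polytope of unit flows. The average of F is positive on every arc that F uses, so L(F) consists of all circulations on these arcs.

For two matroids, the polytope is described by nonnegativity and the rank inequalities (Edmonds 1970), and the common bases form a face. For each matroid, the sets whose rank inequality is tight on all of F are closed under union and intersection. A maximal chain of them spans their indicator vectors. So L(F) consists of the vectors on the used arms that sum to zero on each part of two families of disjoint parts.

Create a node for each part, and one extra node. Direct each arm from its part in the first family to its part in the second, using the extra node when a part is missing. Conservation at the extra node follows from conservation elsewhere. Hence the circulations are exactly L(F).

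Now let τ attain ρ(F), and remove the arms on which L(F) vanishes. Give arm a the label **1**ₐ and the conductance τₐ. Each x−x° is a circulation of energy at most 1. Lemma 5.8 gives a plan of load at most 1 and budget O(log²n)ρ(F), and Lemma 5.7 completes the proof. ∎

Part (b) is proved in Section 6.

*Proof of Theorem 5.3(c).* Keep only the arms that vary on F. Let τ attain ρ(F), let D=diag(τ), and let r=dim L(F). Let Π be the orthogonal projection onto D^{−1/2}L(F), and put m=ΠD^{1/2}μ.

For z∈L(F) we have μ(z)² ≤ ‖m‖²V_τ(z). So ‖m‖>ε whenever the trial must reject. Whenever it must accept, ‖m‖² ≤ ρ(F)ε²/K(F) ≤ ε²/4.

Let N=200√r/ε². Form two independent estimates μ̂¹ and μ̂², each from ⌈Nτₐ⌉ pulls of every arm a. The statistic ⟨ΠD^{1/2}μ̂¹,ΠD^{1/2}μ̂²⟩ has mean ‖m‖² and variance at most 2‖m‖²/N+r/N². Reject if it exceeds ε²/2. By Chebyshev's inequality, the error probability is below 0.05 in both cases. ∎

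*Proof of Theorem 5.2.* By the condition in step 5, round t uses O(n4ᵗ log(n/δₜ)) pulls. For i ≤ t we have ln(1/δᵢ) ≤ ln(1/δₜ)+2 ln(1+t−i). So the same bound holds for rounds 1,…,t together. Taking t=T proves the first claim.

Assume η. Let t₁ be the least positive integer with 5α_{t₁} ≤ Δ, and t₂ the least with K(F) ≤ n4^{t₂}ε². For t ≥ t₁, the sets that generate Fₜ have reward at least μ*−4αₜ, so they lie in F. Hence Fₜ⊆F, which gives K(Fₜ) ≤ K(F) and L(F)^⊥⊆L(Fₜ)^⊥. The acceptance case therefore applies to Fₜ. The algorithm stops by round t=min{T,max{t₁,t₂}}.

If t ≤ t₁, then 4ᵗ=O(d²/Δ²) and t=O(log(2d/Δ)). This gives the second term.

Otherwise 1<t ≤ t₂, so n4ᵗ<4K(F)/ε², and in particular K(F) ≥ 1. Either t=T, or t=t₂ and 4ᵗ ≥ 1/(nε²). In both cases T−t=O(log n), so log(n/δₜ)=O(log(n/δ)). This gives the first term. ∎

## 6 Matchings in General Graphs

For general matchings, L(F) is also constrained by nested odd sets. Applying Lemma 5.8 recursively would lose a logarithmic factor at each level of nesting. We avoid this by summarizing each odd set by a tree, so that the losses add.

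Let F be a face for the perfect matchings of a graph with vertex set U, and delete the edges that F does not use. Fix x°∈F and a design τ attaining ρ(F). For W⊆U, let ∂W be the set of edges with exactly one end in W. Let x_W and τ_W be the restrictions to the edges with both ends in W.

We use a standard consequence of Edmonds's description of the perfect matching polytope and uncrossing (Edmonds 1965; see Svensson and Tarnawski 2017, Section 2). There is a laminar family 𝓛 of odd sets, containing the singletons, such that every x∈F has exactly one edge in ∂S for each S∈𝓛, and

$$L:=L(F)=\{z: z(\partial S)=0\text{ for all }S\in\mathcal L\}.\tag{3}$$

View 𝓛∪{U} as a rooted tree. Among the children of a set, call one of largest size *heavy* and the others *light*.

We also use an *exchange property*. If x,x′∈F agree on ∂W, then x−x_W+x′_W∈F. Indeed, exchanging the restrictions gives two perfect matchings with sum x+x′, and F is a face. In particular, x_W−x′_W∈L.

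Distances in this section are measured in the quotient norm ‖z‖_L=min_{y∈L}‖z−y‖₁.

**Lemma 6.1.** *Let S∈𝓛 and x¹,…,xᵏ∈F, with k ≥ 2. Let m(S) count the edges inside S on which these matchings do not all agree. If the points xⁱ_S have pairwise distances at least ℓ, then kℓ ≤ 2m(S)(2+log₂|S|).*

*Proof.* Work modulo L, and let P(S)={xⁱ_S : i ≤ k}. We prove by induction over 𝓛, without the separation assumption, that P(S) lies on a tree of total length at most m(S)(2+log₂|S|). A tour around this tree then proves the lemma. Singletons are trivial.

Let H be the multigraph on the children of S formed by the edges of x¹,…,xᵏ that join two children. Each xⁱ induces a matching of H that misses exactly one child. Let 𝒟 be the set of children c for which some matching of H misses only c.

For a child c and an edge e∈∂c of xⁱ, put q_c(e)=xⁱ_c. By the exchange property, this does not depend on i. For c∈𝒟, choose a matching N of H that misses only c, and define

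$$t_c=\sum_{e=c'c''\in N}\big(\mathbf 1_e+q_{c'}(e)+q_{c''}(e)\big).$$

This sum is represented by a perfect matching of S∖c. That matching crosses each member of 𝓛 inside S∖c once, and crosses no other member. By (3), t_c does not depend on N. Therefore

$$P(S)\subseteq\bigcup_{c\in\mathcal D}\big(t_c+P(c)\big).$$

It remains to connect the translated trees of these children.

Choose r∈𝒟, taking the heavy child if it belongs to 𝒟. Fix a matching N that misses only r. For each c′∈𝒟∖{r}, take a shortest even N-alternating path from r to c′. Let its last two edges be e=cj and e′=jc′, where e′∈N. Flipping the path up to c gives a matching that misses c. Replacing e′ by e then gives one that misses c′. Hence

$$\big(t_c+q_c(e)\big)-\big(t_{c'}+q_{c'}(e')\big)=\mathbf 1_{e'}-\mathbf 1_e+q_j(e')-q_j(e).$$

So a segment of length at most 2+m(j) joins the two translated trees. These segments connect all of 𝒟, because c has a shorter even alternating path than c′. The child j is the N-partner of c′. So it differs from r, and serves only one c′.

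Let m₀ count the edges of H that are not common to all xⁱ. An edge common to all xⁱ forms a component of H by itself, and that component does not contain r. The component of r contains 𝒟, so |𝒟|−1 ≤ m₀. The constant terms of the segments therefore total at most 2m₀.

The heavy child contributes either its tree or a term m(j), but never both. A light child c contributes at most m(c)(3+log₂|c|) ≤ m(c)(2+log₂|S|). Since m(S)=m₀+Σ_c m(c), the induction is complete. ∎

**Lemma 6.2.** *Let S∈𝓛. For each e∈∂S, choose x∈F containing e and put a_S(e)=x_S−x°_S. There is a rooted tree Γ_S of polynomial size, with labels b_f, conductances w_f and a node assigned to each e∈∂S, such that:*

1. *the labels from the root to e sum to a vector p_S(e) with a_S(e)−p_S(e)∈L;*
2. *the sum of 1/w_f on this path is O(log n)V_τ(a_S(e));*
3. *Σ_f w_f‖b_f‖₁²=O(log⁴n)|τ_S|.*

*Proof.* If a_S(e)=0, assign e to the root. Otherwise V_τ(a_S(e))∈[n⁻²,1]. Split these edges into O(log n) classes, in each of which this value lies in an interval (v/2,v]. Within such a class, Cauchy–Schwarz gives

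$$1\le\|a_S(e)\|_1^2\le|\tau_S|v.\tag{4}$$

For each power of two ℓ∈[1/(2n),4n], choose a maximal ℓ-separated subset of the points a_S(e) of the class, and create a node for each chosen point. The coarsest subset has one point.

Attach this point to the root, with its own vector as the label. Attach each point at any other scale ℓ to a point within distance 2ℓ at scale 2ℓ. Create a leaf for each e, and attach it to a point within distance 1/n at the finest scale. Label each of these arcs by a representative of minimum ℓ₁ norm of the difference, child minus parent, modulo L. Give all arcs conductance 1/v. Claims 1 and 2 follow.

For claim 3, consider a scale with k ≥ 2 points, and let m be the size of the union of their supports. Cauchy–Schwarz gives m² ≤ |τ_S|kv. Lemma 6.1 gives kℓ=O(m log n). So the arcs above these points contribute at most

$$4k\ell^2/v=O(\log^2n)|\tau_S|.$$

By (4), a scale with one point contributes O(|τ_S|), and so do all the leaves together. Sum over the scales and the classes. ∎

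*Proof of Theorem 5.3(b).* We first treat perfect matchings.

**A shallow hierarchy.** Consider a maximal chain S₁⊂…⊂S_k in which each set is the heavy child of the next. Its *blocks* are the singleton S₁ and the sets Sⱼ∖Sⱼ₋₁. Split S_k into its blocks by a balanced binary tree of intervals of blocks. Split each block Sⱼ∖Sⱼ₋₁ into the light children of Sⱼ, and recurse on these.

Starting from U, this gives a hierarchy of *clusters* with h=O(log²n) levels. Each cluster is a member of 𝓛∪{U} or the difference of two nested members. So each x∈F has at most two edges leaving it.

For a cluster W, put v_W(x)=V_τ(x_W−x°_W). Each edge lies inside at most h clusters, so

$$\sum_W v_W(x)\le h,\qquad \sum_W|\tau_W|\le h\rho(F).\tag{5}$$

Among the x′∈F that agree with x on ∂W, minimize v_W(x′), breaking ties lexicographically in x′_W. Call the resulting restriction *canonical*, and denote it by C_W(x). It depends only on the edges of x in ∂W. By the exchange property, it is also canonical on each child cluster of W.

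Let Y_W(x) be x_W with its restriction to each child c replaced by C_c(x). Put z_W(x)=Y_W(x)−C_W(x). Since C_U(x)=x°, these vectors telescope:

$$x-x^\circ=\sum_W z_W(x).\tag{6}$$

By the exchange property, Y_W(x) and C_W(x) are restrictions of matchings y,y′∈F that agree on ∂W. Both are canonical on the children of W, and v_W(y),v_W(y′) ≤ v_W(x). In particular, z_W(x)∈L. We now build groups that represent it.

**Clusters split into two intervals.** Here z_W(x) is determined by the at most four edges of x that leave the two children. So it takes at most (n+1)⁴ values. Put them in one group with design τ_W. The load of z_W(x) is at most 2v_W(x).

**Blocks split into light children.** Apply Lemma 6.2 to each child c, using the canonical restrictions. Take two copies Γ_c⁺ and Γ_c⁻ of its tree, with negated labels in Γ_c⁻. For every edge e with τ_e>0 that joins children c and c′, add two arcs. One runs from the node of e in Γ_c⁺ to its node in Γ_{c′}⁻, and the other exchanges the roles of c and c′. Both have label **1**_e and conductance τ_e.

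We check that this is a network. Given a closed walk, let k_e be its net number of traversals of the two arcs of e. Conservation gives Σ_{e∈∂c}k_e=0 for every child c. The label of the walk is

$$\sum_{e=cc'}k_e\big(\mathbf 1_e+p_c(e)+p_{c'}(e)\big).$$

Modulo L, we may replace each p by a, which gives a vector supported inside W. If S∈𝓛 lies in a child c, then (**1**_e+a_c(e))(∂S) is the same for all e∈∂c. So the vector sums to zero on ∂S. Every other S∈𝓛 contains W or is disjoint from it. By (3), the label lies in L.

After contracting the children, y and y′ differ inside W by disjoint even alternating cycles. Each cycle lifts to a cycle of the network that uses the edges of y forwards and those of y′ backwards. Let e_c and e′_c be the edges of y and y′ that leave c. The lift uses one copy of Γ_c, along the path between the nodes of these two edges.

By claim 2 of Lemma 6.2, the resulting circulation has energy O(log n)v_W(x). Lemma 5.8 and claim 3 represent its label with this load, using budget O(log⁶n)|τ_W|.

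Put r_c(e)=a_c(e)−p_c(e)∈L. The vector z_W(x) equals the label of the circulation plus Σ_c(r_c(e_c)−r_c(e′_c)). For each child c, add a group that lists all differences r_c(e)−r_c(e′), with design

$$\tau_c+\sum_{f\in\Gamma_c}\sigma(b_f,w_f).$$

By (1), (2) and Lemma 6.2, these groups have total budget O(log⁴n)|τ_W| and add load O(log n)v_W(x).

**Conclusion.** By (5) and (6), the whole plan has budget O(log⁸n)ρ(F) and load O(log³n). Its lists have polynomial total size. Lemma 5.7 gives κ=O(log¹³n).

Finally, let F be a face for matchings that need not be perfect. Discard isolated vertices, take two copies of the graph, and join each vertex u to its copy u′. The perfect matchings whose two halves lie in F form a face F̃. Give both copies of an edge e the weight τ_e, and give uu′ the weight Σ_{e∋u}τ_e. This design has size 4ρ(F), and it gives V ≤ 4 for all differences in F̃. So ρ(F̃) ≤ 16ρ(F).

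Build the plan for F̃, taking x° to have equal halves. Apply to its vectors and designs the map that adds the two copies of each edge and drops the edges uu′. This map sends L(F̃) into L(F). It does not increase budgets, and by (1) it does not increase loads. It sends the perfect matching with both halves x to 2x, so the result is a plan for F. ∎

## 7 Lower Bounds

*Proof of Theorem 5.4.* Truncate the algorithm after N pulls, and let τₐ be its expected number of pulls of arm a under μ. Fix distinct x,x′∈𝓜* and a vector v with v(x−x′)=3ε.

For any output y, its regrets under μ+v and μ−v sum to at least v(x−y)−v(x′−y)=3ε. So y is wrong for one of these instances. Hence, for one choice of sign, the event of stopping within N pulls with an output that is wrong for μ±v has probability at least 1/4 under μ. Under μ±v it has probability at most δ. The chain rule and data processing for relative entropy give

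$$\tfrac12\sum_a\tau_av_a^2\ge \mathrm{kl}(1/4,\delta)=\Omega(\log(1/\delta)).$$

The minimum of the left side over v is 9ε²/(2V_τ(x−x′)). Thus V_τ(x−x′)=O(ε²/log(1/δ)) for all pairs. Since |τ| ≤ N, the definition of ρ completes the proof. ∎

*Proof of Theorem 5.5.* Let m=⌊n/(10 log₂(2n+1))⌋. We use a matrix A∈{±1}^{m×n} with two properties. First, ‖A‖=O(√n). Second, every submatrix A_H of at most k=Θ(m/log n) columns has smallest singular value at least √m/2. A random sign matrix has both properties with high probability (Vershynin 2012).

By the pigeonhole principle, for some b the class

$$\mathcal M=\{x\in\{0,1\}^n:Ax=b\}$$

has at least 2^{0.9n} members. Let 𝓡 be the row space of A. All sets tie when μ∈𝓡.

Let u be a standard Gaussian vector in 𝓡. Run the algorithm on μ=u+v for exactly N pulls, truncating or padding the run if needed. Let P_v be the law of the transcript, including the algorithm's randomness, averaged over u.

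**Every transcript has little information in every direction.** For a fixed sequence of arms, let X be its N×n incidence matrix and Nₐ the pull counts. Integrating over u gives a Gaussian density in the rewards, with mean Xv and covariance I+XΠ_𝓡Xᵀ. The algorithm's own choices cancel in likelihood ratios. So, for a vector g and a matrix J determined by the transcript,

$$\frac{dP_v}{dP_0}=\exp\big(\langle v,g\rangle-\tfrac12v^\top Jv\big),\qquad v^\top Jv=\min_{u'\in\mathcal R}\Big(\|u'\|^2+\sum_aN_a(v_a-u'_a)^2\Big).$$

The set H={a : Nₐ>N/k} has at most k members. Take u′=AᵀA_H(A_HᵀA_H)⁻¹v_H. This vector agrees with v on H, and ‖u′‖=O(√(n/m))‖v‖. Hence J⪯λI on every transcript, for a fixed number

$$\lambda=O\big((1+N/k)\log n\big).$$

Append to the transcript an observation ξ∼𝒩((λI−J)^{1/2}v,I), and put G=g+(λI−J)^{1/2}ξ. The likelihood ratio becomes exp(⟨v,G⟩−λ‖v‖²/2). It has mean one under P₀ for every v, so G∼𝒩(0,λI) under P₀. Thus G is sufficient for v, and G∼𝒩(λv,λI) under P_v.

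**A hidden perturbation.** Let v∼𝒩(0,s²I), independently of u. A Hamming ball of radius n/10 has at most 2^{0.47n} points. So 𝓜 contains at least 2^{0.4n} points at pairwise Hamming distance above n/10. By Sudakov's inequality and Gaussian concentration, max_{x∈𝓜}v(x) ≥ c₁sn with probability 1−o(1), for an absolute constant c₁>0.

Set s=3ε/(c₁n) and N=⌊cn^{5/2}/(ε² log³n)⌋. For small c and large n, the quantity γ=λs² is at most 0.1/√n. Under the perturbation, G∼𝒩(0,λ(1+γ)I). By sufficiency and Pinsker's inequality, the law of the transcript is within 0.1 of P₀ in total variation.

Given the extended transcript, v has covariance at most s²I, and its conditional mean has expected squared norm at most nγs². So any output x̂∈𝓜 satisfies

$$\mathbb E[v(\hat x)^2]\le n^2\gamma s^2+ns^2=o(\varepsilon^2).$$

With probability at least 0.95, therefore, its regret exceeds ε. Since the algorithm is PAC, it stops within N pulls with probability at most 0.15 under the perturbation. Under P₀, it does so with probability at most 1/4.

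This holds for each ε=2⁻ʲ, with the same distribution of u. By Fatou's lemma, there is a fixed u∈𝓡 for which the lower limit of these stopping probabilities is at most 1/4. Take μ=u. ∎

## 8 Discussion

For paths, matchings and matroid intersection, certifying that exponentially many solutions tie costs about as much as a design for comparing two of them. This determines the high-accuracy sample complexity of every instance, up to logarithms. For arbitrary classes, the worst overhead is Θ̃(√n).

The improvement concerns exact or very close ties, and the worst case over all means remains that of uniform sampling, up to logarithms. We have not optimized the logarithmic factors, and the algorithm is heavier to run than CSALE. It remains open whether the overhead for arbitrary classes is always Õ(√d).

## Appendix A: Proof of Theorem 5.1

In round t, all arm estimates are within 2⁻ᵗ of their means except with probability δₜ. Given Fₜ, the trials are independent. So by Hoeffding's inequality, the decision in step 5 is wrong with probability at most δₜ. Since 2Σₜδₜ ≤ π²δ/12<δ, we have P(η) ≥ 1−δ.

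Assume η. An output in step 3 has regret at most 2α_T ≤ ε. In every round, each optimal set is within 2αₜ of the empirical maximum, so 𝓜*⊆Fₜ. An output in step 4 is therefore optimal. If some member of Fₜ has regret above ε, the rejection case applies and step 5 does not return. ∎

## Appendix B: Polynomial Running Time

The polytopes in Theorem 5.3(a) and (b) are described by inequalities with coefficients in {0,±1} and integer right-hand sides, which can be separated in polynomial time. Hence one can optimize over a face in polynomial time. One can also find the smallest face containing given points, together with at most n tight inequalities that determine its affine hull (Grötschel, Lovász and Schrijver 1988, Chapter 6).

Replace step 4 by the following procedure. Start from the face {x⁰}, where x⁰ maximizes μ̂. For each inequality that determines the current face, maximize μ̂(x)+3αₜ·slack(x) over 𝓜. If the value exceeds μ̂(x⁰), pass to the smallest face that also contains the maximizer, and repeat. The dimension increases each time, so there are at most n repetitions.

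At termination, every set outside the face has slack at least 1 in one of these inequalities. So its empirical gap is at least 3αₜ, and under η the face contains 𝓜*. The slacks are at most 2d, so each added set has true gap below (6d+2)αₜ ≤ 8dαₜ. The proofs of Theorems 5.1 and 5.2 therefore hold with 8d in place of 5 in the definition of t₁.

For the design, impose V_τ(x−x°) ≤ 1/2 for all x∈F. These constraints are linear in the variables 1/τₐ, and one optimization over F separates them. Convex programming thus gives a design that is feasible for ρ(F) and has size at most 3ρ(F). This changes only constants.

Canonical restrictions are found by optimization over faces, 𝓛 by uncrossing, and quotient distances by linear programming. A tree distribution of polynomial support, as needed in Lemma 5.8, is computable in polynomial time (Charikar et al. 1998; Fakcharoenphol, Rao and Talwar 2004).
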